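\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib,fullpage,enumerate,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Minimax Optimal Sampling for Generalized Linear Models under Measurement Constraint with Accurate Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a measurement-constrained study, covariates and a surrogate are recorded for $N$ units, but the true response can be obtained for only $n$ of them. Shen and Ning (2025) derived sampling weights that minimize an upper bound on the asymptotic variance of an augmented estimator in a generalized linear model. We show that this variance can stay of order $1/n$, whatever the weights, in problems where a polynomially smaller error is achievable, and we determine the best possible order. Let $\sigma$ measure the error with which the surrogate ranks the responses of units with the same covariates. Let $\delta=N^{-\alpha/(2\alpha+d)}$, where $\alpha$ is the smoothness of the law of the surrogate as a function of the $d$ covariates. For every canonical generalized linear model, the minimax mean squared error over all estimators and all designs with $K$ rounds of labeling is of order
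\[
\frac1N+\frac{(\sigma+\delta)^2}{n}+\frac{\sigma+\delta}{n^{K}}+\frac1{n^{2K}}.
\]
The upper and lower bounds hold for all $n\le N$ and match without logarithmic factors. Explicit sampling weights attain the rate without knowledge of $\sigma$.
\end{abstract}

\section{Introduction}

Many large datasets lack the one variable that an analysis needs most. In electronic health records, for example, a patient's true phenotype is established by chart review, which is affordable for only a small part of the cohort. An algorithmic score is usually available for everyone. Such a score may order comparable patients very well and still be badly calibrated, with a scale that changes with the patient's covariates. The analyst must decide which charts to review and how to combine the reviews with the scores.

Optimal subsampling addresses the first decision by minimizing an asymptotic variance. \citet{wang2018} did so for logistic regression with observed responses, and \citet{zhang2021} obtained weights for generalized linear models (GLMs) that do not use the responses. \citet{shen2025} let these weights depend on a surrogate and adopted the augmented estimator of \citet{tong2020}. Its asymptotic covariance is $\bm\Sigma_{11}-\bm\Sigma_{12}\bm\Sigma_{22}^{-1}\bm\Sigma_{21}$, and their Theorem 3 gives the weights that minimize the trace of the upper bound $\bm\Sigma_{11}$. \citet{park2026} study a related design for prediction loss.

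A larger literature optimizes the estimator as well. Efficient estimators for a given design are due to \citet{robins1994} and, for surrogate outcomes, \citet{chen2004}; see also \citet{ji2025}. Efficiency bounds are optimized over designs by \citet{tao2020}, \citet{armstrong2022} and \citet{wang2023}. Active and multiwave versions of prediction-powered inference are developed by \citet{zrnic2024}, \citet{kluger2026} and \citet{ma2026}. These optimality results concern the leading variance at a fixed distribution. As the surrogate becomes accurate, the coefficient of $1/n$ in that variance tends to zero, and the costs of calibrating the surrogate and of learning where to sample need no longer be negligible. Nonasymptotic minimax rates under a label budget have been obtained for individualized thresholds \citep{duan2024} and for logistic regression with a rare class \citep{fu2026}, in models without a surrogate. To our knowledge, the optimal error as a function of the budget, the pool size and the accuracy of a surrogate has not been determined.

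We determine it for any fixed number of labeling rounds. The starting point is that a GLM specifies what fraction of the units with covariates $\bx$ have a small response, while the surrogate indicates which units these are. The conditional rank of the surrogate can be estimated from the unlabeled data. The nonparametric part of the calibration is therefore done with $N$ observations, and the labels are needed only for a finite-dimensional correction. Theorem~\ref{thm:upper} bounds the error of a design built on this observation, and Theorem~\ref{thm:lower} shows that no design and no estimator does better. Together they replace the optimality of weights for one variance bound by optimality among all procedures. In a logistic example, two rounds and $N^{1/3}$ labels give the full-data order $1/N$, whereas the augmented estimator needs order $N$ labels under any weights. Corollary~\ref{cor:safe} shows that the new rate can be had at an arbitrarily small first-order loss relative to any competing method.

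Several ingredients are borrowed. Sampling near an estimated boundary is standard in active learning \citep{balcan2007,castro2008}, as is minimizing an importance-weighted error \citep{beygelzimer2009}. \citet{lan2009} showed that each sampling stage improves a change-point estimate by almost a factor $n$. Our last step is augmented inverse probability weighting \citep{robins1994}, and we control tails by taking medians \citep{nemirovsky1983}. \citet{chakrabortty2017} used extreme quantiles of a surrogate to recover a regression direction under single-index assumptions. Our lower bound combines a bump construction as in \citet{stone1982} with integration by parts as in the van Trees inequality \citep{gill1995}.

\section{Set up}

Let $(S_i,\bX_i,Y_i)$, $1\le i\le N$, be independent copies of $(S,\bX,Y)\sim P$, where the surrogate $S$ is real valued. The vector $\bX\in\{1\}\times[0,1]^d$ consists of an intercept and $d\ge1$ covariates, and we identify it with a point of the cube. Given $\bX$, the response has density
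\[
\exp\{y\theta-b_1(\theta)\},\qquad \theta=\bX^T\bbeta_0,
\]
with respect to a known nondegenerate measure. The parameter $\bbeta_0$ belongs to a compact convex set $\cB\subset\mathbb R^{d+1}$ with nonempty interior. The interval $\Theta$ of all possible values of $\bx^T\bbeta$ lies in the interior of the natural parameter space.

Fix a cut point $y_0$ with $0<P(Y\le y_0)<1$, such as $y_0=0$ in logistic or Poisson regression. Put
\[
Z=\one\{Y\le y_0\},\qquad G(\theta)=P_\theta(Y\le y_0),\qquad c_{\bbeta}(\bx)=G(\bx^T\bbeta).
\]
The function $G$ is smooth and $G'(\theta)=\mathrm{cov}_\theta(Y,Z)<0$. Hence $G$, $1-G$ and $-G'$ are bounded and bounded away from zero on $\Theta$.

Let $F(s|\bx)=P(S\le s\mid\bX=\bx)$. The conditional rank of the surrogate is
\[
U=(1-\xi)F(S-|\bX)+\xi F(S|\bX),
\]
where $\xi$ is an independent uniform variable that breaks ties. Given $\bX$, $U$ is uniform on $[0,1]$ \citep{ruschendorf2009}. If the surrogate ordered the responses perfectly, then $Z$ would equal $\one\{U\le c_{\bbeta_0}(\bX)\}$. Let $\cD$ be the event that these two indicators differ, and define
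\[
\tau=P(\cD),\qquad \sigma(P)=\big(E[\{U-c_{\bbeta_0}(\bX)\}^2\one_{\cD}]\big)^{1/3}.
\]
We call $\sigma(P)$ the \emph{rank error}. It is at most $t$ if misordering occurs only within rank distance $t$ of the boundary, but it also allows occasional gross errors. It does not change when $S$ is replaced by $\phi(S,\bX)$ with $\phi$ strictly increasing in $S$. Since $\tau\le 2t+\sigma(P)^3/t^2$ for all $t>0$, we have $\tau\le3\sigma(P)$.

Fix $\alpha>0$ and $L\ge1$, and let $r_\alpha=\lceil\alpha\rceil-1$. For $0\le\sigma\le1$, let $\cP(\sigma)$ consist of the laws above that satisfy:
\begin{enumerate}[(i)]
\item The covariates have a density between $1/L$ and $L$.
\item For each $s$, $F(s|\cdot)$ is $r_\alpha$ times differentiable, with Taylor polynomial $T_{s,\bx}$ of degree $r_\alpha$ at $\bx$. For some function $\Lambda\ge0$ with $E\Lambda(\bX)^3\le L^3$,
\[
|F(s|\bx')-T_{s,\bx}(\bx')|\le\Lambda(\bx)\|\bx'-\bx\|^\alpha\quad\text{for all }s,\bx,\bx'.
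\]
\item $\sigma(P)\le\sigma$.
\end{enumerate}
Condition (ii) concerns only the unlabeled data, and it is implied by H\"older smoothness, which is the case of constant $\Lambda$. Condition (iii) is no restriction when $\sigma=1$. We assume no model for $Y$ given $(S,\bX)$, no smoothness in $s$, and no conditional independence of $S$ and $\bX$ given $Y$.

A \emph{$K$-round procedure with budget $n$} first observes all $(S_i,\bX_i)$. In each of $K$ rounds it selects a set of units, using all information so far and possibly randomization, and observes their responses. It then reports an estimate. The expected total number of labels must be at most $n$ under every $P\in\cP(\sigma)$. A pilot sample followed by a main sample is the case $K=2$, and $K=\infty$ allows fully sequential sampling. Throughout, $2\le n\le N$ and
\begin{equation}\label{eq:rate}
\delta=N^{-\alpha/(2\alpha+d)},\qquad\rho=\sigma+\delta,\qquad
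\cR_K=\frac1N+\frac{\rho^2}{n}+\frac{\rho}{n^K}+\frac1{n^{2K}}.
\end{equation}
The last two terms are zero when $K=\infty$. Constants never depend on $n$, $N$, $\sigma$ or $P$.

\section{Algorithm and Finite-Sample Properties}

\subsection{General Algorithm}

To estimate $F$, divide the cube into cells of side $1/\lceil N^{1/(2\alpha+d)}\rceil$. In each cell, regress $\one\{S_i\le s\}$ on the polynomials of degree at most $r_\alpha$, and clip the fit to $[0,1]$. Use zero if the regression is singular. Call the result $\hat F$. Let $W$ be defined like $U$, with $\hat F$ in place of $F$, and put
\[
\hat Z(\bbeta)=\one\{W\le c_{\bbeta}(\bX)\}.
\]
This is the value of $Z$ predicted by the surrogate if the parameter is $\bbeta$. Algorithm~\ref{alg} uses an odd integer $J$, a constant $c_0>0$, and
\[
\ell=\log(en),\qquad w_k=\delta+n^{-(k-1)},\qquad \kappa_w(t)=w^{1/3}(w+t)^{-4/3}.
\]
Medians of vectors are coordinatewise, and ties among minimizers are broken by a fixed rule. If $N<4JK$, we return any point of $\cB$, and all bounds below are trivial.

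\begin{algorithm}[ht]
\caption{Rank-Calibrated Sampling for GLM with Surrogates}\label{alg}
\begin{enumerate}
\item Compute $\hat F$ from $\lfloor N/2\rfloor$ units, without labels. From the other units form $2JK$ disjoint blocks of size $M=\lfloor N/(4JK)\rfloor$. Give each round $J$ fitting blocks and $J$ evaluation blocks. Choose any $\tilde\bbeta^{(0)}\in\cB$ and set $\hat w_1=w_1$.
\item For $k=1,\dots,K$:
\begin{enumerate}
\item In the blocks of round $k$, independently label unit $i$ (that is, set $R_i=1$) with probability
\begin{equation}\label{eq:weights}
\pi_i=\min\Big\{1,\frac{c_0n}{N}\,q_k\big(|W_i-c_{\tilde\bbeta^{(k-1)}}(\bX_i)|\big)\Big\},
\end{equation}
where $q_k(t)=\kappa_{w_k}(t)+\kappa_{\hat w_k}(t)+\{\ell(w_k+t)\}^{-1}$. For each block, let
\[
\hat\cL(\bbeta)=\frac1M\sum_i\frac{R_i}{\pi_i}\one\{Z_i\ne\hat Z_i(\bbeta)\}.
\]
\item Minimize $\hat\cL$ over $\cB$ on each fitting block. Let $\tilde\bbeta^{(k)}$ be the projection onto $\cB$ of the median of the $J$ minimizers.
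\item Let $\hat w_{k+1}$ be $w_{k+1}$ plus the median of $\hat\cL(\tilde\bbeta^{(k)})$ over the evaluation blocks.
\end{enumerate}
\item Write $\hat Z_i=\hat Z_i(\tilde\bbeta^{(K)})$. On each evaluation block of round $K$, minimize over $\cB$ the norm of
\[
\Psi(\bbeta)=\frac1M\sum_i\Big\{\hat Z_i+\frac{R_i}{\pi_i}(Z_i-\hat Z_i)-c_{\bbeta}(\bX_i)\Big\}\bX_i.
\]
Return the median $\hat\bbeta_R$ of the $J$ minimizers.
\end{enumerate}
\end{algorithm}

The first term of $q_k$ places labels at the distance within which a perfect surrogate would have located the boundary. The second widens that region according to the observed frequency of misordering. The third reserves labels for every larger distance, which protects against gross errors and a poor pilot estimate. The algorithm does not use $\sigma$.

\subsection{Convergence of the Pilot Estimators}

Each round reduces the pilot error by a factor $n$, until it reaches $\tau+\delta$.

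\begin{theorem}\label{thm:pilot}
Fix $K<\infty$ and $m\ge1$. If (i) and (ii) hold and $J\ge 2^{K+2}Km$, then
\[
\big(E\|\tilde\bbeta^{(k)}-\bbeta_0\|^m\big)^{1/m}\le C(\tau+\delta+n^{-k}),\qquad 0\le k\le K.
\]
\end{theorem}

\subsection{Mean Squared Error of $\hat\bbeta_R$}

Step 3 removes the bias of order $\tau+\delta$ that the pilot estimators may have.

\begin{theorem}\label{thm:upper}
Fix $K<\infty$. Let $J$ be a sufficiently large constant and $c_0$ a sufficiently small one. Then Algorithm~\ref{alg} is a $K$-round procedure with budget $n$, and for all $2\le n\le N$ and $0\le\sigma\le1$,
\[
\sup_{P\in\cP(\sigma)}\big(E\|\hat\bbeta_R-\bbeta_0\|^4\big)^{1/2}\le C\cR_K.
\]
In particular, the mean squared error is at most $C\cR_K$.
\end{theorem}

The proof uses $\hat F$ only through the conclusion of Lemma~\ref{lem:rank}. Any other estimator with that property, for a known $\delta\in[N^{-1/2},1]$, may be substituted. The theorem also applies to unbounded covariates, without moment assumptions, if (i)--(iii) hold conditionally on a known cube of fixed positive probability. One discards the units outside the cube. This changes neither the GLM nor $F$, and it leaves at least $cN$ units except with probability $e^{-cN}$.

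\subsection{Optimality of the Weights}

The next theorem covers all designs and estimators, including deterministic selection and biased estimators.

\begin{theorem}\label{thm:lower}
Fix $1\le K\le\infty$. There is $c>0$ such that, for all $2\le n\le N$ and $0\le\sigma\le1$, every $K$-round procedure with budget $n$ satisfies
\[
\sup_{P\in\cP(\sigma)}P\big(\|\hat\bbeta-\bbeta_0\|^2\ge c\,\cR_K\big)\ge\tfrac15.
\]
This remains true if the covariate law is fixed and known. Consequently, for $K<\infty$,
\[
\inf_{K\text{-round procedures}}\ \sup_{P\in\cP(\sigma)}E\|\hat\bbeta-\bbeta_0\|^2\asymp\cR_K.
\]
\end{theorem}

The rate has three consequences for design.
\begin{enumerate}
\item The cost of not knowing the calibration is of order $\delta^2/n$ when enough rounds are available. It is governed by the nonparametric rate for $N$ observations, although only $n$ are labeled.
\item One round gives $1/N+\rho/n+1/n^2$. If $N\le n^{2K-1}$, then $\rho/n^K\le\rho/\sqrt{nN}$ and $n^{-2K}\le1/N$, so $\cR_K\asymp1/N+\rho^2/n$. In particular, two rounds achieve the fully sequential rate whenever $N\le n^3$.
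\item The full-data order $1/N$ is attainable if and only if $n\gtrsim\max\{N\rho^2,(N\rho)^{1/K}\}$. The term $n^{-2K}$ adds no condition, because $\rho\ge N^{-1/2}$.
\end{enumerate}

\subsection{Comparison with the Augmented Estimator}

Let $\bm\psi=I(\bbeta_0)^{-1}\{Y-b_1'(\bX^T\bbeta_0)\}\bX$, where $I(\bbeta_0)$ is the Fisher information. Let $\bm g=\{S-b_2'(\bX^T\bm\gamma_0)\}\bX$ be the score of a working GLM for the surrogate. The matrix $\bm\Sigma_{11}-\bm\Sigma_{12}\bm\Sigma_{22}^{-1}\bm\Sigma_{21}$ of \citet{shen2025}, on the scale of the estimation error, is the covariance of
\[
\frac1N\sum_{i=1}^N\Big\{\frac{R_i}{\pi_i}\bm\psi_i-\Big(\frac{R_i}{\pi_i}-1\Big)A\bm g_i\Big\}
\]
for a particular nonrandom matrix $A$. Denote the trace of this covariance by $V(\pi,A)$.

\begin{proposition}\label{prop}
Let $\chi(P)=\inf E\min\{1,|Y-k_0(\bX)-k_1(\bX)S|\}$, the infimum being over all measurable $k_0,k_1$. For every $A$ and all weights $\pi=\pi(S,\bX)\in(0,1]$ with $E\pi\le n/N$,
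\[
V(\pi,A)\ge c\,\chi(P)^2/n.
\]
\end{proposition}

Thus the augmented estimator can improve on the order $1/n$ only if $Y$ is nearly linear in $S$ given $\bX$. This also applies to the exact minimizer of its variance, which \citet{shen2025} left open.

When $\sigma$ is of order one, $\cR_K\asymp1/n$ and constants matter. Algorithm~\ref{alg} can then be combined with any other method, such as the augmented estimator or a semiparametrically efficient one.

\begin{corollary}\label{cor:safe}
Fix $0<\epsilon<1$, and suppose that the bound $\sigma$ is known. Let $\check\bbeta$ come from any $K$-round procedure with budget $(1-\epsilon)n$, where $K<\infty$. There is a $K$-round procedure with budget $n$ whose estimate $\bar\bbeta$ satisfies, for all $P\in\cP(\sigma)$,
\[
E\|\bar\bbeta-\bbeta_0\|^2\le C_\epsilon\cR_K
\quad\text{and}\quad
\|\bar\bbeta-\bbeta_0\|\le\|\check\bbeta-\bbeta_0\|+D,\quad\text{where } ED^2\le\epsilon/n.
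\]
\end{corollary}

\section{Examples}

In this section $g$ is an unknown $\alpha$-H\"older function, $\zeta\ge1$, and $\varepsilon\sim N(0,1)$ is independent of $(\bX,Y)$. In each example (ii) holds with a constant $\Lambda$ that does not depend on $\zeta$. We write $\Phi$ for the standard normal distribution function.

\subsection{Logistic and Poisson Regression}

Let $S=\zeta Y+g(\bX)+\varepsilon$, a model patterned on the simulations of \citet{shen2025}, and take $y_0=0$. With $u=c_{\bbeta_0}(\bX)$ and $S'=S-g(\bX)$,
\[
u\,\Phi(S')\le U\le u+\Phi(S'-\zeta).
\]
Hence $U-u\le\Phi(\varepsilon-\zeta)$ when $Y=0$, and $u-U\le\Phi(-\varepsilon-\zeta)$ when $Y\ge1$. With independent copies $\varepsilon_1,\varepsilon_2$ of $\varepsilon$,
\[
\sigma(P)^3\le E\Phi(\varepsilon-\zeta)^2\le P(2\varepsilon-\varepsilon_1-\varepsilon_2\ge2\zeta)\le e^{-\zeta^2/3}.
\]
On the other hand, $\chi(P)\ge c/\zeta$. Indeed, given $(\bX,Y)$, the residual $Y-k_0-k_1S$ is normal with standard deviation $|k_1|$. Either $|k_1|\ge1/(2\zeta)$, or the means of the residual at $Y=0$ and $Y=1$ differ by at least $1/2$. For $K=2$ and $N\le n^3$ we obtain
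\[
E\|\hat\bbeta_R-\bbeta_0\|^2\lesssim\frac1N+\frac{e^{-2\zeta^2/9}+\delta^2}{n},
\qquad\text{whereas}\qquad V(\pi,A)\gtrsim\frac1{\zeta^2n}.
\]

For a second example, write the logistic model as $Y=\one\{\bX^T\bbeta_0+H>0\}$ with logistic $H$, and let $S=H+g(\bX)$. Then $\sigma(P)=0$. Also $\chi(P)>0$, since given $\bX$ the nondegenerate binary variable $Y$ is not a limit in probability of affine functions of $H$. At this single law, $V(\pi,A)\gtrsim1/n$ for all weights. If $\alpha=d$, Algorithm~\ref{alg} with $K=2$ and $N=n^3$ has mean squared error $O(n^{-3})$.

\subsection{Linear Regression}

Let $Y=\bX^T\bbeta_0+e$ with $e\sim N(0,1)$, and let $S=\phi\{\zeta Y+g(\bX)+\varepsilon\}$ for an unknown strictly increasing $\phi$. Then $U=\Phi(e')$, where $e'=(\zeta e+\varepsilon)/\sqrt{1+\zeta^2}$. On $\cD$, the point $y_0-\bX^T\bbeta_0$ lies between $e$ and $e'$. The difference $e'-e$ has variance at most $\zeta^{-2}$ and is independent of $e'+e$. So $e'$ has a bounded density given $(e'-e,\bX)$, and $\sigma(P)^3\le CE|e'-e|^3\le C\zeta^{-3}$. For $N\le n^3$, two rounds give mean squared error $O\{1/N+(\zeta^{-2}+\delta^2)/n\}$, uniformly in $\phi$.

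\section{Conclusion}

We have determined the minimax error of surrogate-assisted sampling for a GLM as a function of the label budget, the pool size, the rank error and the number of rounds. The weights \eqref{eq:weights} attain it, and the gain over the augmented estimator can be polynomial in $n$.

Several questions remain. Our results concern orders of magnitude: the constants depend on $d$ and $K$, and we have not optimized them or studied the algorithm numerically. The fast rate uses the correctness of the GLM. For a nonbinary response, $\cP(\sigma)$ constrains the surrogate at only one cut point, and a smaller class might require fewer rounds. Confidence intervals whose length adapts to $\sigma$ would also be useful.

\newpage
\section*{Appendix}

\subsection*{Notation}

Positive constants $c,C$ may depend on the exponential family, $y_0$, $\cB$, $d$, $\alpha$, $L$, $K$, $J$, $c_0$ and fixed moment orders. We write $a\lesssim b$ for $a\le Cb$, and $\|V\|_m=(E|V|^m)^{1/m}$ for a random variable $V$. The symbols $P_*$ and $E_*$ refer to a fresh unit, with all estimated quantities held fixed. Let
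\[
\Delta(\bx)=\sup_s|\hat F(s|\bx)-F(s|\bx)|,\qquad
\Delta=\{E_*\Delta(\bX)^3\}^{1/3},\qquad
\cL(\bbeta)=P_*\{Z\ne\hat Z(\bbeta)\}.
\]
Then $|W-U|\le\Delta(\bX)$. Put $e_k=\|\tilde\bbeta^{(k)}-\bbeta_0\|$ and $v_k=\tau+w_k$. Note that $1/N\le\delta$ and $w_k/n\le w_{k+1}\le w_k$.

We abbreviate $q_k(|W-c_{\tilde\bbeta^{(k-1)}}(\bX)|)$ to $q_k$. Let $\hat P(A)=M^{-1}\sum_i(R_i/\pi_i)\one_A(i)$ be the weighted frequency of an event $A$ in a block of round $k$. Since $1/\pi\le1+N/(c_0nq_k)$, conditionally on $\hat F$ and the earlier rounds,
\begin{equation}\label{eq:var}
E\hat P(A)=P_*(A),\qquad
\mathrm{var}\,\hat P(A)\lesssim\frac{P_*(A)}N+\frac{E_*(\one_A/q_k)}n.
\end{equation}
For an evaluation block we also condition on the fitting blocks of the same round, so $A$ may depend on $\tilde\bbeta^{(k)}$.

\subsection*{Auxiliary Lemmas}

The first two lemmas are standard.

\begin{lemma}\label{lem:rank}
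$\|\Delta\|_m\le C_m\delta$ for every $m$.
\end{lemma}

\begin{proof}
Let $h$ be the side of a cell, so that $h^\alpha\asymp(Nh^d)^{-1/2}\asymp\delta$. Fix $\bx$ and rescale its cell to the unit cube. By (i), the Gram matrix of the monomials, divided by $Nh^d$, has an expectation with eigenvalues in $[c,C]$. By Bernstein's inequality, its own eigenvalues lie in $[c/2,2C]$ outside an event of probability $Ce^{-cNh^d}\le C_m\delta^m$. On that exceptional event use $\Delta(\bx)\le1$.

Otherwise the unclipped fit is $\sum_il_i\one\{S_i\le s\}$. The weights depend only on the covariates, reproduce polynomials of degree $r_\alpha$, and satisfy $\sum|l_i|\le C$ and $\sum l_i^2\le C\delta^2$. By (ii), the conditional bias is at most $C\Lambda(\bx)\delta$ for all $s$. After symmetrization, the supremum over $s$ of the centered term is a maximum of Rademacher partial sums, taken in the order of the $S_i$. By the inequalities of Doob and Khintchine, its $m$th moment is at most $C_m\delta^m$.

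Thus $\Delta(\bx)\le C\Lambda(\bx)\delta+\Xi(\bx)$ with $\sup_{\bx}\|\Xi(\bx)\|_m\le C_m\delta$. Take the $L^3$ norm in $\bx$ and apply Jensen's inequality for $m\ge3$.
\end{proof}

\begin{lemma}\label{lem:median}
Let $A$ be the median of i.i.d.\ vectors $A_1,\dots,A_J$ in $\mathbb R^p$, with $J$ odd. Suppose that $P(\|A_1-a\|>r)\le\lambda/r+\epsilon$ for all $r>0$, and that either $\epsilon=0$ or $\|A_1-a\|\le C$. Then $E\|A-a\|^m\lesssim\lambda^m+\epsilon^{J/2}$ for $m\le J/4$.
\end{lemma}

\begin{proof}
If more than half of the $A_j$ are within $r$ of $a$, then $\|A-a\|\le\sqrt p\,r$. Therefore $P(\|A-a\|>\sqrt p\,r)\le2^J(\lambda/r+\epsilon)^{J/2}$. Integrate this bound over $r\ge\lambda$.
\end{proof}

\begin{lemma}\label{lem:geom}
Let $P\in\cP(\sigma)$, $\bbeta,\bbeta'\in\cB$, $e=\|\bbeta-\bbeta_0\|$ and $e'=\|\bbeta'-\bbeta_0\|$. Then
\begin{equation}\label{eq:loss}
\cL(\bbeta')\le\tau+Ce'+2\Delta,\qquad \tau\le2\cL(\bbeta')+3\Delta.
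\end{equation}
Moreover, for $w>0$ and $1\le r<2$,
\begin{equation}\label{eq:moment}
E_*\big[\one\{Z\ne\hat Z(\bbeta')\}(w+|W-c_{\bbeta}(\bX)|)^r\big]
\lesssim(w+e+e'+\Delta)^r(\tau+e'+\Delta)+\tau^{1-r/2}\sigma^{3r/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T=|U-c_{\bbeta_0}(\bX)|$ and $\mathcal N=\{T\le Ce'+\Delta(\bX)\}$. Then $\{Z\ne\hat Z(\bbeta')\}\subset\cD\cup\mathcal N$ and $P_*(\mathcal N|\bX)\le2Ce'+2\Delta(\bX)$. This proves the first inequality.

The conditional means of $Z$ and $\hat Z(\bbeta')$ given $\bX$ differ by at least $|c_{\bbeta'}-c_{\bbeta_0}|(\bX)-\Delta(\bX)$. Hence $E_*|c_{\bbeta'}-c_{\bbeta_0}|\le\cL(\bbeta')+\Delta$. The triangle inequality gives $\tau\le\cL(\bbeta')+2\Delta+E_*|c_{\bbeta'}-c_{\bbeta_0}|$, and the second inequality follows.

On $\mathcal N$ we have $|W-c_{\bbeta}|\lesssim e+e'+\Delta(\bX)$. As $r+1\le3$, H\"older's inequality bounds the contribution of $\mathcal N$ to \eqref{eq:moment} by $C(w+e+e'+\Delta)^r(e'+\Delta)$. On $\cD\setminus\mathcal N$ we have $\Delta(\bX)\le T$, so $|W-c_{\bbeta}|\le2T+Ce$. This event contributes at most $C(w+e)^r\tau+CE(T^r\one_{\cD})$, and $E(T^r\one_{\cD})\le\tau^{1-r/2}\sigma^{3r/2}$ by H\"older's inequality.
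\end{proof}

\subsection*{Proof of Theorem 1 (Pilot Estimators)}

Condition on $\hat F$ and the rounds before $k$. Write $w=w_k$, $e=e_{k-1}$ and
\[
\lambda=\tau+\Delta+\frac1N+\frac1n\min\big\{w^{-1/3}(w+e)^{4/3},\ \ell(w+e)\big\}.
\]
We first show that the minimizer $\bbeta^\dagger$ on one fitting block satisfies
\begin{equation}\label{eq:erm}
P(\|\bbeta^\dagger-\bbeta_0\|>r)\lesssim\lambda/r+\ell/n\quad\text{for all }r>0.
\end{equation}
We may assume $C\lambda\le r\le\mathrm{diam}(\cB)$ for a large $C$.

The vertices of $\{1\}\times[0,1]^d$ span $\mathbb R^{d+1}$. So there are small subcubes $A_1,\dots,A_{2^d}$ at the vertices such that, for every unit vector $\bm u$, either $\bx^T\bm u\ge c$ throughout some $A_j$ or $\bx^T\bm u\le-c$ throughout some $A_j$. Since $G'\le-c$, there is $c_1>0$ with the following property. Whenever $\|\bbeta-\bbeta_0\|>r$, the event $\{\hat Z(\bbeta)\ne\hat Z(\bbeta_0)\}$ contains one of the $2^{d+1}$ events
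\[
D_{j,\pm}=\big\{\bX\in A_j,\ 0<\pm(W-c_{\bbeta_0}(\bX))<c_1r\big\}.
\]
Choose $c_1$ so small that $c_{\bbeta_0}\pm c_1r\in(0,1)$. Because $U$ is conditionally uniform, each such event $D$ has $P_*(D)\ge c_1rP(\bX\in A_j)-2\Delta\ge cr$.

On $D$, the argument of $q_k$ is at most $C(e+r)$. Treating $r\le w+e$ and $r>w+e$ separately gives $1/q_k\lesssim n\lambda+\ell r$ on $D$. By \eqref{eq:var} and Chebyshev's inequality, all the events satisfy $\hat P(D)\ge cr/2$, except with probability $C(\lambda/r+\ell/n)$. On the other hand,
\[
\hat P\{\hat Z(\bbeta^\dagger)\ne\hat Z(\bbeta_0)\}\le\hat\cL(\bbeta^\dagger)+\hat\cL(\bbeta_0)\le2\hat\cL(\bbeta_0).
\]
By \eqref{eq:loss} and Markov's inequality, the right side is less than $cr/2$ except with probability $C(\tau+\Delta)/r$. This proves \eqref{eq:erm}.

Projection onto $\cB$ does not increase the distance to $\bbeta_0$. Since $\ell/n\lesssim n^{-1/2}$, Lemma~\ref{lem:median} gives $\|e_k\|_m\lesssim\|\lambda\|_m+n^{-K}$ whenever $J\ge4Km$.

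Suppose that $\|e_{k-1}\|_{2m}\lesssim v_k$, which holds for $k=1$ because $v_1\ge1$. If $w_k\ge\tau$, the first entry of the minimum in $\lambda$ has $m$th norm at most $Cw_k$. If $w_k<\tau$, the second has $m$th norm at most $C\ell\tau\le Cn\tau$. In both cases Lemma~\ref{lem:rank} yields
\[
\|e_k\|_m\lesssim\tau+\delta+w_k/n+n^{-K}\lesssim v_{k+1}.
\]
Induction, with the moment order halved in each round, completes the proof. \qed

\subsection*{Proof of Theorem 2 (Mean Squared Error)}

Only finitely many moment orders occur below, and they depend only on $K$. We take $J$ large enough for all of them.

\medskip\noindent\emph{Budget.} The function $q_k$ is decreasing, $q_k(0)\le3/\delta$, and $\int_0^1q_k(t)\,dt\le6+K$. For every $\bbeta$ we have $|W-c_{\bbeta}|\ge(|U-c_{\bbeta}|-\Delta(\bX))_+$. Therefore $E_*q_k\le2(6+K)+6\Delta/\delta$. By Lemma~\ref{lem:rank}, the expected number of labels is at most $Cc_0n$, with $C$ independent of $c_0$. This is at most $n$ for small $c_0$.

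\medskip\noindent\emph{Reduction to a variance bound.} Let
\[
Q_k=E_*\big[\one\{Z\ne\hat Z(\tilde\bbeta^{(k)})\}/q_k\big].
\]
Condition on $\hat F$, the earlier rounds, and the fitting blocks of round $K$. On an evaluation block, $\Psi(\bbeta_0)$ has mean zero and $E\|\Psi(\bbeta_0)\|^2\lesssim1/N+Q_K/n$. Also,
\[
(\bbeta-\bbeta_0)^T\{\Psi(\bbeta)-\Psi(\bbeta_0)\}\ge\frac cM\sum_i\{\bX_i^T(\bbeta-\bbeta_0)\}^2.
\]
By Chebyshev's inequality, the smallest eigenvalue of $M^{-1}\sum\bX_i\bX_i^T$ is at least $c$, except with probability $C/N$. When it is, the minimizer of $\|\Psi\|$ lies within $C\|\Psi(\bbeta_0)\|$ of $\bbeta_0$. Markov's inequality and Lemma~\ref{lem:median} now give, unconditionally,
\[
\big(E\|\hat\bbeta_R-\bbeta_0\|^4\big)^{1/2}\lesssim1/N+\|Q_K\|_2/n.
\]
Since $\tau\le3\sigma$, we have $v_Kv_{K+1}/n\lesssim(\rho+n^{1-K})(\rho+n^{-K})/n\lesssim\cR_K$. It remains to prove
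\begin{equation}\label{eq:goal}
\|Q_K\|_2\lesssim v_Kv_{K+1}+\sigma^2.
\end{equation}

\medskip\noindent\emph{The deterministic scales.} Bound $q_k$ below by its first term and apply \eqref{eq:moment} with $r=4/3$. Alternatively, bound it by its third term and take $r=1$. With Theorem~\ref{thm:pilot}, Lemma~\ref{lem:rank} and H\"older's inequality, these two choices give
\begin{align}
\|Q_k\|_m&\lesssim w_kv_{k+1}+\sigma^2&&\text{if }\tau\le w_k,\label{eq:Q1}\\
\|Q_k\|_m&\lesssim\ell(\tau^2+\tau^{1/2}\sigma^{3/2})&&\text{if }\tau>w_k.\label{eq:Q2}
\end{align}
So \eqref{eq:goal} holds if $\tau\le w_K$ or $\tau\le\sigma/\ell^2$.

\medskip\noindent\emph{The estimated scale.} Suppose that $\tau>\max(w_K,\sigma/\ell^2)$. Then $K\ge2$, because $w_1>1$. We claim that
\begin{equation}\label{eq:scale}
\|\hat w_K/\tau\|_m+\|\tau/\hat w_K\|_m\le C.
\end{equation}
Write $\cL=\cL(\tilde\bbeta^{(K-1)})$. Each evaluation block of round $K-1$ gives a nonnegative, conditionally unbiased estimate $\hat\cL$ of $\cL$. Markov's inequality, Lemma~\ref{lem:median}, \eqref{eq:loss} and Theorem~\ref{thm:pilot} give $\|\hat w_K\|_m\lesssim w_K+\|\cL\|_m\lesssim\tau$.

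For the negative moment, put $x=w_K/\tau\in[n^{-K},1)$. If $\Delta\le\tau/6$, then $\cL\ge\tau/4$ by \eqref{eq:loss}. By \eqref{eq:var}, the conditional probability that $\hat\cL<\tau/8$ is then at most $C\Upsilon$, where
\[
\Upsilon=\frac1{N\tau}+\frac{Q_{K-1}}{n\tau^2}.
\]
Let $m'=2Km$. By \eqref{eq:Q1} and \eqref{eq:Q2}, $\|Q_{K-1}\|_{m'}\lesssim w_{K-1}\tau+\ell\sigma^2$. Since $\sigma\le\ell^2\tau$,
\[
\|\Upsilon\|_{m'}\lesssim x+\ell^5/n\lesssim x+n^{-1/2}\lesssim x^{1/(2K)}.
\]
The event $\hat w_K<\tau/8$ requires $\hat\cL<\tau/8$ on more than half of the $J$ blocks. For $J\ge2m'$ it follows that
\[
P(\hat w_K<\tau/8)\le P(\Delta>\tau/6)+CE\Upsilon^{m'}\lesssim(\delta/\tau)^m+x^m\lesssim x^m.
\]
As $\tau/\hat w_K\le1/x$ always, \eqref{eq:scale} follows.

Finally, bound $q_K$ below by its second term. By \eqref{eq:moment},
\[
Q_K\lesssim\hat w_K^{-1/3}\big\{(\hat w_K+e_{K-1}+e_K+\Delta)^{4/3}(\tau+e_K+\Delta)+\tau^{1/3}\sigma^2\big\}.
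\]
In the present case $e_{K-1}/\tau$, $e_K/\tau$ and $\Delta/\tau$ have bounded moments. H\"older's inequality and \eqref{eq:scale} give $\|Q_K\|_2\lesssim\tau^2+\sigma^2$, which proves \eqref{eq:goal}. \qed

\subsection*{Proof of Theorem 3 (Optimality)}

\noindent\emph{Step 1: reduction to testing.} Stop the procedure before any round that would take it beyond $100n$ labels. Under each $P\in\cP(\sigma)$ this happens with probability at most $0.01$. The \emph{transcript} of the stopped procedure consists of all $(S_i,\bX_i)$, its random seed and its labels.

Suppose that two priors each give mass at least $0.99$ to $\cP(\sigma)$, that their regression parameters are nonrandom and $\epsilon$ apart, and that the total variation distance between their transcript laws is at most $1/2$. Under one of them, the error is at least $\epsilon/2$ with probability at least $1/4$. For some $P\in\cP(\sigma)$, the original procedure then makes such an error with probability at least $1/5$. It suffices to construct such pairs with $\epsilon^2$ of each of the orders
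\[
\frac1N,\qquad\frac1{n^{2K}},\qquad\max\Big(\frac{\sigma^2}n,\frac\sigma{n^K}\Big),\qquad\max\Big(\frac{\delta^2}n,\frac\delta{n^K}\Big),
\]
omitting any that is zero.

\medskip\noindent\emph{Step 2: a latent variable model.} Fix any covariate law satisfying (i), and an interior point $\bbeta_*$ of $\cB$. Let $\bbeta(t)=\bbeta_*-(t,0,\dots,0)^T\in\cB$ for $0\le t\le t_0$. Extend $y\mapsto G(-y)$ from $-\Theta$ to a distribution function $\Gamma$ whose density $f$ is smooth, positive, and exponential in both tails. Then $(\log f)'$, $(\log f)''$ and each derivative of $\Gamma$ are bounded.

Draw $H_i\sim f$ independently of the covariates, and set
\[
V_i=H_i+\bX_i^T\bbeta_*,\qquad Z_i=\one\{V_i\le t\}=\one\{\Gamma(H_i)\le c_{\bbeta(t)}(\bX_i)\}.
\]
Draw $Y_i$ from its law given $(Z_i,\bX_i)$ in the GLM with parameter $\bbeta(t)$, independently of all other variables. Then $Y_i$ given $\bX_i$ follows that GLM. The laws of $Y_i$ given $(Z_i,\bX_i)$ form exponential families with bounded variances. Their Kullback--Leibler divergences at $t$ and $t'$ are therefore at most $C(t-t')^2$.

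For the term $1/N$, take $S_i=H_i-t$. Then $U_i=\Gamma(H_i)$, $\sigma(P)=0$, and $F(s|\bx)$ does not depend on $\bx$. Moreover, $Z_i$ is the same function of $(S_i,\bX_i)$ for all $t$. The divergence between the complete samples at $t=0$ and $t=\epsilon$ is at most $CN\epsilon^2$. By Pinsker's inequality we may take $\epsilon=cN^{-1/2}$.

\medskip\noindent\emph{Step 3: two families of surrogates.} For the other terms, let $\eta_j$ be independent standard normal variables and put
\begin{equation}\label{eq:family}
S_i=H_i+a\sum_j\varphi_{ij}\eta_j,\qquad\varphi_{ij}\ge0,\quad\sum_j\varphi_{ij}=1,\quad 0\le a\le1.
\end{equation}
The law of the unlabeled data does not depend on $t$. We use two choices, with a small constant $c_2>0$.

(A) Let $\varphi_{ij}=\one\{i=j\}$ and $a\le c_2\sigma$. The units are i.i.d., and $F(s|\bx)$ does not depend on $\bx$. We have $|U_i-\Gamma(H_i)|\le b_i:=Ca(1+|\eta_i|)$. On $\cD$, the value $c_{\bbeta(t)}(\bX_i)$ lies between $U_i$ and $\Gamma(H_i)$. Since $\Gamma(H_i)$ is uniform and independent of $(\eta_i,\bX_i)$, we get $\sigma(P)^3\le2Eb_i^3\le Ca^3$. Thus $P\in\cP(\sigma)$.

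(B) Let $h=N^{-1/(2\alpha+d)}$ and $a=c_2\delta=c_2h^\alpha$. Take a smooth $\varphi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Let $\varphi_{ij}=\varphi(\bX_i/h-j)$, where $j$ runs over the $O(h^{-d})$ relevant points of $\mathbb Z^d$. Here $\eta$ indexes the prior. Given $\eta$, the units are i.i.d.\ with
\[
F(s|\bx)=\Gamma\{s-g(\bx)\},\qquad g(\bx)=a\sum_j\varphi(\bx/h-j)\eta_j,\qquad\sigma(P)=0.
\]
To verify (ii), let $B(\bx)=1+\max_j|\eta_j|(1+\|\bx/h-j\|)^{-\alpha}$. Bounding the $m$th power of the maximum by a sum, with $m\alpha>d$, shows that all moments of $B(\bx)$ are bounded uniformly in $\bx$ and $h$. Within distance $h$ of $\bx$, the derivatives of $F(s|\cdot)$ of order $1\le k\le r_\alpha+1$ are bounded by $Cah^{-k}B(\bx)^{r_\alpha+1}$. For all $\bx'$,
\[
|F(s|\bx')-F(s|\bx)|\le CaB(\bx)(1+\|\bx'-\bx\|/h)^\alpha.
\]
Use Taylor's theorem if $\|\bx'-\bx\|\le h$. Otherwise bound this difference and each nonconstant Taylor term separately. In both cases the inequality in (ii) holds with $\Lambda=Cc_2B^{r_\alpha+1}$. By Markov's inequality, the prior gives mass at least $0.99$ to $\cP(0)$ when $c_2$ is small.

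In both families, each $i$ has at most $C$ nonzero weights $\varphi_{ij}$. In addition, the event
\begin{equation}\label{eq:good}
\max_j\ a^2\sum_i\varphi_{ij}\le C
\end{equation}
has probability at least $0.99$ for large $C$. This is immediate in (A). In (B) it follows from Bernstein's inequality and a union bound, because each sum has mean $O(Nh^d)=O(\delta^{-2})$. The event involves only the covariates. We condition on it from now on, at a cost of $0.01$ in total variation.

\medskip\noindent\emph{Step 4: counting informative labels.} Divide $[0,t_0)$ into $\lceil C_1\sqrt n\rceil$ equal half-open segments. For $t$ in the segment with left endpoint $\bar t$, modify the model by drawing $Y_i$ given $(Z_i,\bX_i)$ with parameter $\bbeta(\bar t)$. Let $\bar P_t$ be the resulting transcript law. The chain rule over at most $100n$ labels bounds the divergence caused by this change by $Cn(t-\bar t)^2$. For large $C_1$, the change in total variation is at most $0.1$. It now suffices to find $t$ with $\mathrm{TV}(\bar P_t,\bar P_{t+\epsilon})\le0.1$.

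Couple the laws $\bar P_t$ by using the same covariates, $H$, $\eta$ and seed. For every unit, segment and value of $Z_i$, draw a potential response in advance. The transcript is then a function of $t$. Within a segment, the response of unit $i$ changes only at $t=V_i$.

Let $K<\infty$. The units selected in round one do not depend on $t$. So $[0,t_0)$ splits into at most $Cn$ intervals on which the segment and the first round are constant. On each such interval the next selection is fixed, and its labels split the interval into at most $100n+1$ parts. By induction there are at most $Cn^k$ intervals after round $k$. Hence the transcript has at most $Cn^K$ breakpoints, and at most $Cn^K$ distinct units are labeled as $t$ ranges over $[0,t_0)$.

Let $D_t$ be the number of labeled units with $|V_i-t|\le2a$. Each unit satisfies this inequality on a set of $t$ of length at most $4a$, and $D_t\le100n$. Therefore
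\begin{equation}\label{eq:count}
\int_0^{t_0}ED_t\,dt\le C\nu,\qquad\nu=\min(n,an^K).
\end{equation}
For $K=\infty$ this holds with $\nu=n$.

If $\epsilon\le cn^{-1/2}$, there are at least $t_0/(2\epsilon)$ intervals $[t,t+\epsilon]$ with disjoint interiors, each contained in one segment. Take family (A) with $a=0$, and let $\epsilon=cn^{-K}$. One of these intervals contains a breakpoint with probability at most $Cn^K\epsilon\le0.1$. This gives the term $n^{-2K}$.

\medskip\noindent\emph{Step 5: the information in each label.} The following bound allows for the fact that the procedure chooses its units after seeing the surrogates, which carry information about $\eta$.

\begin{lemma}\label{lem:score}
Let $a>0$. For every event $A$ of the transcript and every $t$ inside a segment,
\[
\Big|\frac{d}{dt}\bar P_t(A)\Big|\le\frac Ca(ED_t)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $O$ collect the covariates, the seed and the potential responses. Given $O$, the density of $(\bm S,\eta)$ is
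\[
\Pi(\bm S,\eta)\propto\prod_je^{-\eta_j^2/2}\prod_if\Big(S_i-a\sum_j\varphi_{ij}\eta_j\Big).
\]
By \eqref{eq:family}, $Z_i=\one\{S_i+\bX_i^T\bbeta_*\le\sum_j\varphi_{ij}(t+a\eta_j)\}$. The transcript is thus a function of $O$, $\bm S$ and $(t+a\eta_j)_j$. Changing $t$ is equivalent to translating $\Pi$ in $\eta$. Since the derivatives $\partial_j\Pi=\partial\Pi/\partial\eta_j$ are integrable, $\bar P_t(A)$ is continuously differentiable on the segment, and
\[
\frac d{dt}\bar P_t(A)=-\frac1a\sum_jE(\one_A\,\partial_j\log\Pi).
\]

Introduce independent variables $\omega_j$ with density $\psi(u)\propto(1-u^2)_+^3$, and let $\eta_j'=\eta_j+\omega_j$. The procedure does not see them. The density of $(\bm S,\eta,\eta')$ given $O$ is $\tilde\Pi=\Pi\prod_j\psi(\eta_j'-\eta_j)$. Put $u_j=\partial_j\log\tilde\Pi$. The difference $u_j-\partial_j\log\Pi$ has mean zero and is independent of the transcript, so $u_j$ may replace $\partial_j\log\Pi$ in the last display.

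Let $\mathcal G_j$ be generated by $O$, $\bm S$, $\eta'$ and $(\eta_k)_{k\ne j}$. Since $\psi$ and $\psi'$ vanish at $\pm1$, integration by parts in $\eta_j$ gives, for all $j$ and $k$,
\begin{equation}\label{eq:parts}
E(u_j\mid\mathcal G_j)=0,\qquad E(u_ju_k\mid\mathcal G_j)=-E(\partial_ju_k\mid\mathcal G_j).
\end{equation}

Call unit $i$ \emph{critical} if $|S_i+\bX_i^T\bbeta_*-t-a\sum_j\varphi_{ij}\eta_j'|\le a$. This property is determined by $(O,\bm S,\eta')$. So is the response of a noncritical unit, because $|\eta_j-\eta_j'|\le1$. List the labeled units by round, and by index within rounds. Let $T_j$ be the position of the first critical unit with $\varphi_{ij}>0$, with $T_j=\infty$ if there is none, and let $I_j=\one\{T_j<\infty\}$.

With the variables generating $\mathcal G_j$ held fixed, no response before position $T_j$ depends on $\eta_j$. Hence $T_j$ and the list of units up to and including position $T_j$ are $\mathcal G_j$-measurable. The same is true of $(1-I_j)\one_A$. By \eqref{eq:parts},
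\begin{equation}\label{eq:deriv}
\frac d{dt}\bar P_t(A)=-\frac1aE\Big(\one_A\sum_jI_ju_j\Big).
\end{equation}

Order the indices lexicographically by $(T_j,j)$. The event that $I_j=1$ and $k$ is no later than $j$ is $\mathcal G_j$-measurable, and it implies $I_k=1$. Split $I_jI_k$ according to which index is later, and apply \eqref{eq:parts} to that index. Because $\partial_ju_k=\partial_ku_j$, we obtain
\[
E\Big(\sum_jI_ju_j\Big)^2=-E\sum_{j,k}I_jI_k\,\partial_ju_k.
\]
By $\sum_k\varphi_{ik}=1$ and \eqref{eq:good},
\[
\sum_k|\partial_ju_k|\le1+|(\log\psi)''(\omega_j)|+Ca^2\sum_i\varphi_{ij}\le C+|(\log\psi)''(\omega_j)|.
\]
A critical unit has $|V_i-t|\le2a$. So $I_j\le\bar I_j$, where $\bar I_j$ indicates that some labeled unit has $\varphi_{ij}>0$ and $|V_i-t|\le2a$. The variable $\bar I_j$ is independent of $\omega_j$, $E|(\log\psi)''(\omega_j)|$ is finite, and $\sum_j\bar I_j\le CD_t$. Therefore $E(\sum_jI_ju_j)^2\le CED_t$. The Cauchy--Schwarz inequality in \eqref{eq:deriv} finishes the proof.
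\end{proof}

\noindent\emph{Step 6: conclusion.} Let $\epsilon=c_3a/\sqrt\nu$ for a small $c_3$. Then
\[
\epsilon^2=c_3^2\max(a^2/n,\ a/n^K)\le c_3^2/n.
\]
By \eqref{eq:count}, one of the intervals of Step 4 satisfies $\int_t^{t+\epsilon}ED_u\,du\le C\nu\epsilon$. For this interval, Lemma~\ref{lem:score} and the Cauchy--Schwarz inequality give
\[
\mathrm{TV}(\bar P_t,\bar P_{t+\epsilon})\le\frac Ca\int_t^{t+\epsilon}(ED_u)^{1/2}du\le\frac{C\epsilon\sqrt\nu}a=Cc_3\le0.1.
\]
Family (A) with $a=c_2\sigma$ and family (B) with $a=c_2\delta$ yield the two remaining orders in Step 1. The last assertion of the theorem follows by combining this lower bound with Theorem~\ref{thm:upper}. \qed

\subsection*{Proof of Proposition 1 (Augmented Estimator)}

Each summand equals $\bm\psi+(R/\pi-1)(\bm\psi-A\bm g)$. Hence
\[
NV(\pi,A)=E\|\bm\psi\|^2+E\{(1/\pi-1)\|\bm\psi-A\bm g\|^2\}.
\]
The first coordinate of $I(\bbeta_0)(\bm\psi-A\bm g)$ has the form $Y-k_0(\bX)-k_1(\bX)S$. Let $D$ be the minimum of its absolute value and $1$. Then $\|\bm\psi-A\bm g\|\ge cD$ and $E\|\bm\psi\|^2\ge c\ge cED^2$. By the Cauchy--Schwarz inequality,
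\[
NV(\pi,A)\ge cE(D^2/\pi)\ge c(ED)^2/E\pi\ge c\,\chi(P)^2N/n.
\]
\qed

\subsection*{Proof of Corollary 1 (Combination)}

Run Algorithm~\ref{alg} with $\epsilon c_0$ in place of $c_0$, in parallel with the given procedure. It uses at most $\epsilon n$ labels on average. Let $\bar\bbeta$ be the projection of $\check\bbeta$ onto the ball with center $\hat\bbeta_R$ and radius $\lambda\sqrt{\cR_K}$. For constant $\lambda$, the first bound follows from Theorem~\ref{thm:upper}.

Let $D$ be the distance from $\bbeta_0$ to the ball. Projection is nonexpansive, so $\|\bar\bbeta-\bbeta_0\|\le\|\check\bbeta-\bbeta_0\|+D$. By Theorem~\ref{thm:upper} and $\cR_K\le8/n$,
\[
ED^2\le\frac{E\|\hat\bbeta_R-\bbeta_0\|^4}{\lambda^2\cR_K}\le\frac{C_\epsilon}{\lambda^2n}.
\]
This is at most $\epsilon/n$ when $\lambda$ is a sufficiently large constant. \qed

\end{document}
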